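# How large can the regions of a convex neural code be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curto et al. proved that every neural code with a unique maximal codeword can be realized by convex open sets in the plane. Their construction gives most of the $m$ codewords a region of relative area about $m^{-3}$. Can the regions be made larger, perhaps by using more dimensions? We study this question for a convex stimulus space with the uniform measure. For $n\ge d\ge2$, we show that the $m$ largest regions formed by $n$ convex receptive fields in $\mathbb R^d$ cover all but a fraction $Cd^{-1}(n^d/m)^{2/(d-1)}$ of the space, where $C$ is absolute. For $m\le 2^{n/2}$ this bound, capped at $1$, is sharp up to an absolute constant. It follows that the planar construction is always within a factor $O(n^4)$ of optimal. We also show that the maximum entropy of a convex code is $(1+o(1))\min\{n,\,d\log_2(n/\sqrt d)\}$ bits as $n\to\infty$. Finally, for the code of all $2^n$ words, we find the best possible size of the smallest region in each fixed dimension $d\ge2$, up to a power of $\log n$. In the plane it lies between $c\,n^{5/2}8^{-n}/\log^2n$ and $C\,n^{5/2}8^{-n}$.

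**Keywords:** neural coding, convex codes, embedding dimension, entropy, Venn diagrams, reverse Santaló inequality

## 1 Introduction

A neural code is the set of activity patterns that a population of neurons produces. When the neurons have convex receptive fields, as place cells approximately do, one hopes to learn the dimension of the stimulus space from the code alone. Lower bounds on this dimension have been obtained from Helly's theorem [5], from homology [6], and from sunflowers of convex sets [11].

Curto et al. also found a serious limitation of this approach. Any code with a unique maximal codeword has a convex realization in the plane [5, Lemma 2.5]. A single event in which all neurons fire therefore erases every sign of high dimension. Their construction is simple, and similar ideas were later used to realize all max intersection-complete codes [4]. It does, however, place the codewords in very thin regions, and a codeword with a thin region will seldom appear in a recording.

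In this work we determine how far the construction can be improved. Thin regions turn out to be unavoidable. As a result, the frequencies of the codewords give bounds on the dimension even when the set of codewords gives none.

### 1.1 Regions of a convex code

A *convex realization* on $n$ neurons in dimension $d$ consists of a nonempty bounded convex open set $X\subset\mathbb R^d$ and convex open sets $U_1,\dots,U_n\subseteq X$. The *region* of a word $\sigma\subseteq[n]$ and its *probability* are
$$A_\sigma=\{x\in X\mid x\in U_i\Leftrightarrow i\in\sigma\},\qquad p_\sigma=\frac{\operatorname{vol}A_\sigma}{\operatorname{vol}X}.$$
The code being realized is $\{\sigma\mid A_\sigma\ne\emptyset\}$. As usual for neural codes, regions need not be connected. We do not insist that $\emptyset$ be a codeword, since an arbitrarily small enlargement of $X$ makes it one.

List the probabilities in decreasing order as $p_{(1)}\ge p_{(2)}\ge\cdots$, padding with zeros. Then
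$$T(m)=\sum_{j>m}p_{(j)}$$
is the fraction of $X$ left over by the $m$ most frequent codewords.

**Definition 1.1.** For a code $\mathcal C$, let $v_d(\mathcal C)$ be the supremum of $\min_{\sigma\in\mathcal C}p_\sigma$ over all convex realizations of $\mathcal C$ in dimension $d$. If there are none, set $v_d(\mathcal C)=0$.

### 1.2 Preliminaries

**Notation.** Throughout, $d\ge2$, and
$$k=d-1,\qquad \alpha=\frac{d-1}{d+1}\ge\frac13 .$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $\mathbb B(o,r)$ for an open Euclidean ball and $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. A convex set $K$ has support function $h_K$ and polar $K^\circ$.

**Volume products.** If a convex body $K\subset\mathbb R^r$ has $0$ in its interior, the Bourgain–Milman inequality ([2]; see [8, Theorem 3.3] for this form) states that
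$$\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge(c/r)^r.\tag{1}$$
If $K=-K$, the Blaschke–Santaló inequality [15] gives
$$\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(C/r)^r.\tag{2}$$

**Small and large regions.** We will count large regions by bounding the total volume of the small ones.

**Lemma 1.2.** Suppose finitely many numbers $a_j\ge0$ satisfy $\sum_{a_j\le\varepsilon}a_j\le L\varepsilon^{1-\alpha}$ for all $\varepsilon>0$. Then, for every $\varepsilon>0$, at most $10L\varepsilon^{-\alpha}$ of them are $\ge\varepsilon$.

*Proof.* At most $2L(2^l\varepsilon)^{-\alpha}$ of them lie in $[2^l\varepsilon,2^{l+1}\varepsilon)$. Sum over $l\ge0$, using $\alpha\ge1/3$. ∎

### 1.3 Summary of main results

How evenly can convex receptive fields divide the stimulus space? Our main result answers this with constants that depend on neither $n$ nor $d$.

**Theorem 1.3 (Decay of codeword probabilities).** Let $n\ge d\ge2$ and $m\ge1$.

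(i) Every convex realization on $n$ neurons in dimension $d$ satisfies
$$T(m)\le\frac Cd\left(\frac{n^d}{m}\right)^{2/(d-1)}\qquad\text{and}\qquad p_{(m)}\le\frac C{dm}\left(\frac{n^d}{m}\right)^{2/(d-1)}.$$

(ii) If $m\le2^{n/2}$, some such realization satisfies
$$T(m)\ge c\,\min\left\{1,\ \frac1d\left(\frac{n^d}{m}\right)^{2/(d-1)}\right\}.$$

The exponent is familiar from the work of Bárány and Larman on caps of a single convex body [1]. Here there are $n$ unrelated bodies, whose regions may be non-convex and have many components. We know of no earlier bound of this kind for such arrangements.

The construction of [5] extends directly to higher dimensions (Example 2.1). Together with part (i), this gives the following.

**Corollary 1.4.** Let $n\ge d\ge2$. If $\mathcal C$ is a code on $n$ neurons with $m$ codewords and a unique maximal codeword, then
$$c_d\,m^{-\frac{d+1}{d-1}}\le v_d(\mathcal C)\le C\,n^{\frac{2d}{d-1}}\,m^{-\frac{d+1}{d-1}}.$$
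In particular, $c/m^3\le v_2(\mathcal C)\le Cn^4/m^3$.

Thus the possible gain is polynomial in $n$, even though $m$ may be exponential. For some codes only a constant factor can be gained (Example 2.2). For the full code $2^{[n]}$ there is a polynomial gain, and we find its exponent.

**Theorem 1.5 (The full code).** For all $n,d\ge2$,
$$\frac{c_d\,n}{(\log n)^{2/(d-1)}}\left(\frac{\sqrt n}{2^n}\right)^{\frac{d+1}{d-1}}\le v_d(2^{[n]})\le C_d\,n\left(\frac{\sqrt n}{2^n}\right)^{\frac{d+1}{d-1}}.$$
In particular, $v_2(2^{[n]})=n^{5/2+o(1)}8^{-n}$.

Realizations of the full code are the *independent families* of Grünbaum [9]. They include all convex Venn diagrams, so the upper bound applies to these as well. Earlier quantitative work on convex Venn diagrams concerns the number of sides of the curves [3], or prescribed areas for three sets [14].

Next, let $H(n,d)$ be the supremum of the entropy $\sum_\sigma p_\sigma\log_2(1/p_\sigma)$ over convex realizations on $n$ neurons in dimension $d$. This is the most information that the noiseless response can carry about a uniform stimulus.

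**Theorem 1.6 (Capacity).** For $n\ge d\ge2$ we have $H(n,d)\le d\log_2(n/\sqrt d)+Cd$. As $n\to\infty$, uniformly in $2\le d\le n$,
$$H(n,d)=(1+o(1))\min\{n,\ d\log_2(n/\sqrt d)\}.$$

For large $n$, the quantity $d\log_2(n/\sqrt d)$ increases with $d\le n$. At $d=an/\log_2n$, with $a$ fixed, it equals $(a/2+o(1))n$. So for fixed $0<\theta<1$, the least dimension in which $n$ convex receptive fields can carry $\theta n$ bits is
$$(2\theta+o(1))\,\frac{n}{\log_2n}.$$

Curto et al. asked how information beyond the simplicial complex of a code can be used to bound its dimension. Our results do not bound the minimal embedding dimension itself, but they do apply once codewords are required not to be rare. If $\mathcal C$ has $m$ codewords and $v_d(\mathcal C)\ge1/(Km)$, with $2\le d\le n$, then Theorem 1.3(i) gives
$$m\le n^d\,(CK/d)^{(d-1)/2}.$$
For fixed $K$, the full code then needs $d\ge(2-o(1))n/\log_2n$, although it can be realized in the plane.

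Section 2 contains examples. Section 3 proves the upper bounds in Theorems 1.3 and 1.6, and Section 4 proves the lower bounds. Section 5 treats the full code.

## 2 Examples

The construction in [5] inscribes a regular polygon in a disk. The maximal codeword occupies the polygon, and each other nonempty codeword occupies a circular segment cut off by one side. With about $m$ sides, each segment has relative area of order $m^{-3}$.

In higher dimensions a paraboloid is more convenient than a ball. Write points as $(u,z)\in\mathbb R^k\times\mathbb R$, put $w=z-|u|^2$, and let
$$X_R=\{(u,z)\mid |u|^2<z<R^2\},\qquad \operatorname{vol}X_R=\frac{2\omega_k}{d+1}R^{d+1}.$$
For $a\in\mathbb R^k$, the affine function
$$\ell_a=z-2\langle a,u\rangle+|a|^2=w+|u-a|^2$$
defines a cap $P_a=\{w>0,\ \ell_a\le1\}$. The affine map $(u,z)\mapsto(u+a,\ z+2\langle a,u\rangle+|a|^2)$ preserves volume and $w$, and it takes $P_0$ to $P_a$.

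The caps with $a\in2\mathbb Z^k$ are disjoint, and $P_a\subset X_R$ when $|a|+1<R$. Taking $R=C_dG^{1/k}$, we obtain for every $G\ge1$
$$G\text{ disjoint caps in }X_R,\text{ each of relative volume at least }c_d\,G^{-1/\alpha}.\tag{3}$$

**Example 2.1.** Let $\mathcal C$ have $m$ codewords and a unique maximal codeword $\rho$. Give each codeword its own cap, using (3) with $G=m$. For $i\in\rho$, let $U_i$ be $X_R$ minus the caps of the codewords that do not contain $i$. For $i\notin\rho$, let $U_i=\emptyset$. These convex open sets realize $\mathcal C$, and each region contains its cap. Hence $v_d(\mathcal C)\ge c_dm^{-1/\alpha}$.

The next example shows that this bound is best possible as a function of $m$ alone.

**Example 2.2.** For $n\ge3$, let $\mathcal C$ consist of $\emptyset$, $[n]$ and the words $[n]\setminus\{i\}$, so that $m=n+2$. In any convex realization, any two points of $Y=\bigcup_iU_i$ lie in a common $U_j$. Hence $Y$ is convex.

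The region of $[n]\setminus\{i\}$ is $Y\setminus U_i$. By the separation theorem, it is a union of caps of $Y$, that is, of intersections of $Y$ with half-spaces. The union of all caps of volume at most $\varepsilon\operatorname{vol}Y$ has volume at most $C_d\,\varepsilon^{2/(d+1)}\operatorname{vol}Y$ [1]. Since $2/(d+1)=1-\alpha$, Lemma 1.2 applies to these $n$ regions and gives $v_d(\mathcal C)\le C_dm^{-1/\alpha}$.

By Theorem 1.6, dimension $O(n/\log n)$ suffices to carry $0.99n$ bits. Carrying exactly $n$ bits requires more.

**Example 2.3.** The coordinate half-spaces divide a centered cube in $\mathbb R^n$ into $2^n$ equal regions. Conversely, we claim that $d\ge n/8$ whenever all $p_\sigma$ equal $2^{-n}$.

Choose independent uniform points $x,y\in X$, and set $x_j=x+\frac j{32}(y-x)$ for $0\le j\le32$. Each neuron changes state at most twice along this sequence. So for some $j$, the codewords at $x_j$ and $x_{j+1}$ have expected Hamming distance at most $n/16$. The binary entropy of $1/16$ is less than $0.34$, so their joint entropy is at most $1.34n$.

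On the other hand, $(x_j,x_{j+1})$ has density at most $32^d$ with respect to the uniform distribution on $X\times X$. Each pair of codewords therefore has probability at most $32^d4^{-n}$, and the joint entropy is at least $2n-5d$. The claim follows.

## 3 Upper bounds from sections of a convex function

We will combine all the receptive fields into one convex function. Crossing the boundary of a receptive field makes this function bend. Since its gradient is bounded, it cannot bend very often, and so most points lie in large regions.

### 3.1 A lemma on sections

Let $F:\mathbb R^r\to\mathbb R$ be convex and differentiable at $x$. For $h>0$, define
$$D(x,y)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle,\qquad S(x,h)=\{y\mid D(x,y)\le h\}.$$
The convex sets $S(x,h)$, defined for almost every $x$, are the *sections* of Monge–Ampère theory [10]. The next lemma says that few of them are small. Its proof adapts Klartag's use of the logarithmic Laplace transform [12].

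**Lemma 3.1.** If all subgradients of $F$ lie in a compact convex set $Q$, then
$$\int_{\mathbb R^r}\frac{dx}{(\operatorname{vol}S(x,h))^2}\le\left(\frac{Cr}h\right)^r\operatorname{vol}Q .$$

*Proof.* Sections of infinite volume contribute nothing, so assume that some section has finite volume. Put $t=h/r$. The Legendre transform $F^*$ is infinite outside $Q$. Define
$$g(x,\xi)=F(x)+F^*(\xi)-\langle x,\xi\rangle\ge0,\qquad Z(x)=\int e^{-g(x,\xi)/t}\,d\xi .$$

First we bound $Z$ from below. If $K=S(x,h)-x$ has finite volume, it is a convex body with $0$ in its interior. For $\eta\in hK^\circ$,
$$g(x,\nabla F(x)+\eta)=\sup_y\big(\langle\eta,y-x\rangle-D(x,y)\big)\le h.$$
To see this, write $y=x+\lambda v$ with $v\in\partial K$ and $\lambda\ge0$. Then $\langle\eta,y-x\rangle\le\lambda h$, while convexity gives $D(x,y)\ge\lambda h$ when $\lambda\ge1$. By (1),
$$Z(x)\ge e^{-r}h^r\operatorname{vol}K^\circ\ge\frac{(ct)^r}{\operatorname{vol}S(x,h)}.\tag{4}$$
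This argument also shows that $F^*$ is finite on some nonempty open set.

Now consider the smooth function
$$\Phi(x)=\ln\int e^{(\langle x,\xi\rangle-F^*(\xi))/t}\,d\xi .$$
The probability density $e^{-g(x,\cdot)/t}/Z(x)$ has mean $t\nabla\Phi(x)\in Q$ and positive definite covariance $t^2\nabla^2\Phi(x)$. It is bounded by $1/Z(x)$, so its differential entropy is at least $\ln Z(x)$. Gaussians maximize entropy for a given covariance, and hence
$$Z(x)^2\le(2\pi e)^r\det\big(t^2\nabla^2\Phi(x)\big).$$
The map $t\nabla\Phi$ is injective with image in $Q$. Changing variables gives $\int Z^2\le(2\pi et)^r\operatorname{vol}Q$. Combining this with (4) proves the lemma. ∎

### 3.2 Signed distances

Fix a convex realization with $\operatorname{vol}X=1$. The integral of $\operatorname{vol}(X\cap(2o-X))$ over $o\in X$ equals $2^{-d}$. We may therefore choose the origin so that the closure $B$ of $X\cap(-X)$ has volume at least $2^{-d}$. By (2), $\operatorname{vol}B^\circ\le(C/d)^d$.

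Set $U_0=X$. For the rest of this section, $i$ ranges over the indices in $\{0,\dots,n\}$ with $U_i\neq\emptyset$. There are at most $2n$ of them. Define
$$s_i(x)=\max_{\xi\in\partial B^\circ}\big(\langle\xi,x\rangle-h_{U_i}(\xi)\big).$$
This function is convex, negative exactly on $U_i$, and zero exactly on $\partial U_i$. Its subgradients lie in $B^\circ$, and $h_B(\nabla s_i)=1$ wherever the gradient exists.

Call a point *generic* if every $s_i$ is nonzero and differentiable there. Almost every point is generic. The sum
$$N_t(x)=\sum_ie^{-|s_i(x)|/t}$$
is a weighted count of the boundaries passing near $x$.

**Lemma 3.2.** For $t,\lambda>0$, we have $\int_{\lambda X}N_t\le4ndt\,\lambda^{d-1}$.

*Proof.* For $\tau>\min s_i$, the set $\lambda X\cap\{s_i=\tau\}$ lies in the boundary of the convex set $K=\lambda X\cap\{s_i<\tau\}$. Where $\nabla s_i$ exists, $1/|\nabla s_i|=h_B(\nu)$ for the outer unit normal $\nu$. Mixed volumes are monotone [15], and $B\subseteq\overline X$, so
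$$\int_{\partial K}h_B(\nu)=d\,V(K,\dots,K,B)\le d\lambda^{d-1}.$$
The coarea formula now gives $\int_{\lambda X}e^{-|s_i|/t}\le2td\lambda^{d-1}$. Sum over $i$. ∎

The convex function we use is
$$F=\sum_i\max(s_i,0).$$
Its subgradients lie in $2nB^\circ$. For generic $x$ we have $D(x,y)=\sum_iD_i(x,y)$, where $D_i\ge0$ is the corresponding expression for $\max(s_i,0)$.

**Lemma 3.3.** Let $x$ be generic, let $y\in\mathbb R^d$, and put $z=(x+y)/2$. Then
$$\operatorname{sign}(s_i(x))\,s_i(z)\ge\tfrac12\big(|s_i(x)|-D_i(x,y)\big).$$

*Proof.* If $s_i(x)<0$, then $D_i(x,y)\ge s_i(y)$, and the claim follows from convexity of $s_i$. If $s_i(x)>0$, let $\ell$ be the affine function tangent to $s_i$ at $x$. Then $D_i(x,y)\ge-\ell(y)$, and $s_i(z)\ge\ell(z)=(s_i(x)+\ell(y))/2$. ∎

### 3.3 Proof of the upper bounds in Theorems 1.3 and 1.6

Both bounds come from the following proposition.

**Proposition 3.4.** Let $n\ge d\ge2$. For every convex realization and every $\varepsilon>0$,
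$$M(\varepsilon):=\sum_{p_\sigma\le\varepsilon}p_\sigma\le L\varepsilon^{1-\alpha},\qquad\text{where } L=C\,(n^2/d)^{d/(d+1)}.$$

*Proof.* Let $0<t\le1/n$, and put $h=dt\le1$. Set $\Lambda=2^d(1+2^{d+1}de^{2d})$, so that $\Lambda\le C^d$. Call a generic point $x\in X$ *good* if
$$N_{2t}(x)\le d\qquad\text{and}\qquad\operatorname{vol}S(x,h)\ge\Lambda\varepsilon .$$
By Lemma 3.2, the first condition fails on a set of volume at most $8nt$. By Lemma 3.1, the second fails on a set of volume at most
$$(\Lambda\varepsilon)^2(C/t)^d\operatorname{vol}(2nB^\circ)\le\varepsilon^2\left(\frac{C_1n}{dt}\right)^d$$
for an absolute constant $C_1$.

Let $E$ be the set of words with $p_\sigma\le\varepsilon$ whose regions contain a good point. We claim that $|E|\,\varepsilon\le nt$. For each $\sigma\in E$, choose a good point $x_\sigma\in A_\sigma$ and let
$$Y_\sigma=\tfrac12\big(x_\sigma+S(x_\sigma,h)\big)\setminus A_\sigma .$$
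Then $\operatorname{vol}Y_\sigma\ge(2^{-d}\Lambda-1)\varepsilon$. We will show that these sets cannot overlap much.

Take a generic $z\in Y_\sigma$, and write $z=(x_\sigma+y)/2$ with $\sum_iD_i(x_\sigma,y)\le dt$. Lemma 3.3 has three consequences.

(a) *The point $z$ lies in $2X$.* Indeed, $s_0(z)\le h/2\le1/2$, while $h_X\ge1$ on $\partial B^\circ$.

(b) *We have $N_t(z)\le3d/2$.* The function $\tau\mapsto e^{-\max(\tau,0)/(2t)}$ is decreasing and $1/(2t)$-Lipschitz, so
$$e^{-|s_i(z)|/t}\le e^{-|s_i(x_\sigma)|/(2t)}+\frac{D_i(x_\sigma,y)}{2t}.$$
Now sum over $i$.

(c) *The set $I=\{i\mid s_i(z)s_i(x_\sigma)<0\}$ satisfies $\sum_{i\in I}|s_i(z)|\le dt/2$.*

The set $I$ is nonempty because $z\notin A_\sigma$, and the pair $(z,I)$ determines $\sigma$. By (c) and (b), the number of sets $Y_\sigma$ containing $z$ is therefore at most
$$e^{d/2}\sum_{I\ne\emptyset}\prod_{i\in I}e^{-|s_i(z)|/t}\le e^{d/2}\big(e^{N_t(z)}-1\big)\le e^{2d}N_t(z).$$
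Integrating over $2X$ and using Lemma 3.2, we get
$$|E|\,(2^{-d}\Lambda-1)\varepsilon\le2^{d+1}de^{2d}\,nt.$$
By the choice of $\Lambda$, this proves the claim.

Writing $\tau=nt$, we have shown that
$$M(\varepsilon)\le9\tau+\varepsilon^2(C_1n^2/d)^d\,\tau^{-d}$$
for $0<\tau\le1$. The inequality is trivial for $\tau>1$. Choosing $\tau^{d+1}=\varepsilon^2(C_1n^2/d)^d$ completes the proof. ∎

Lemma 1.2 now gives $p_{(m)}\le(10L/m)^{1/\alpha}$. Applying Proposition 3.4 at this value of $\varepsilon$ gives $T(m)\le L(10L/m)^{2/(d-1)}$. Since $1/\alpha=1+2/(d-1)\le3$ and $L^{1/\alpha}\le Cn^{2d/(d-1)}/d$, this proves Theorem 1.3(i).

For the entropy, we may assume $L\ge1$. Then
$$\sum_\sigma p_\sigma\ln\frac1{p_\sigma}=\int_0^\infty M(e^{-y})\,dy\le\int_0^\infty\min\{1,Le^{-2y/(d+1)}\}\,dy=\frac{d+1}2(\ln L+1).$$
The right side is at most $d\ln(n/\sqrt d)+Cd$. We also have $H(n,d)\le n$. Since $n/\sqrt d\ge\sqrt n$, the term $Cd$ is of lower order, and the upper bounds in Theorem 1.6 follow. ∎

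## 4 Lower bounds from random receptive fields

To show that these bounds are sharp, we take each receptive field to be an intersection of random half-spaces. Nazarov used sets of this type to obtain large Gaussian perimeter [13]. We work in $X_R$, where the standard lifting to the paraboloid turns membership in such a set into the emptiness of a ball.

Fix $0<\delta\le1/8$ and $R>0$. Let $\Omega=\{x\in X_R\mid w<\delta/k\}$, and let $\beta$ be its relative volume. The formula for $\operatorname{vol}X_R$ gives
$$\beta=1-\max\left\{0,\,1-\frac{\delta}{kR^2}\right\}^{(d+1)/2}\ge1-e^{-\delta/(2R^2)}.\tag{5}$$

**Lemma 4.1.** There is a convex realization on $n$ neurons in $X_R$ for which two independent uniform points of $\Omega$ have the same codeword with probability at most
$$2^{-(1-2\delta)n}+\frac{(C_\delta\sqrt d/n)^d}{\beta R^{d+1}}.\tag{6}$$

*Proof.* Let $\mu$ be the multiple of Lebesgue measure on $\mathbb R^k$ that gives the unit ball mass $\ln2$. Take a Poisson process $\Pi$ with intensity $\mu$, and let
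$$U=\{x\in X_R\mid\ell_a(x)>1\text{ for all }a\in\Pi\}.$$
Almost surely only finitely many of these constraints matter, so $U$ is convex and open. Let $U_1,\dots,U_n$ be independent copies of $U$.

A point $x\in\Omega$ with coordinates $(u,w)$ lies in $U$ exactly when $\Pi$ misses the closed ball $O$ with center $u$ and radius $\sqrt{1-w}$. Here
$$(1-\delta)\ln2\le\mu(O)=(1-w)^{k/2}\ln2\le\ln2 .$$
Let $x'\in\Omega$ have coordinates $(u',w')$ and ball $O'$, and assume without loss of generality that $w'\le w$. The probability that $U$ contains exactly one of $x,x'$ is
$$q=e^{-\mu(O)}\big(1-e^{-\mu(O'\setminus O)}\big)+e^{-\mu(O')}\big(1-e^{-\mu(O\setminus O')}\big).$$

Let $\psi(s)$ be the fraction of the unit ball of $\mathbb R^k$ lying in the slab $|y_1|\le s$. This function is concave on $[0,\infty)$. The mean of $y_1^2$ over the ball is $1/(k+2)$, so $\psi(s_0)\ge1-\delta$ for $s_0=(\delta k)^{-1/2}$.

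If we enlarge $O$ to the radius of $O'$, the intersection of the two balls consists of two congruent caps. Since this radius is at most $1$,
$$\mu(O\cap O')\le\big(1-\psi(|u-u'|/2)\big)\,\mu(O').$$
There are now two cases.

If $|u-u'|\ge2s_0$, then both $O\setminus O'$ and $O'\setminus O$ have mass at least $(1-2\delta)\ln2$. Hence $1-q\le2^{-(1-2\delta)}$.

If $|u-u'|<2s_0$, concavity of $\psi$ gives $\mu(O'\setminus O)\ge c\sqrt{\delta k}\,|u-u'|$. We also have $\mu(O'\setminus O)\ge\mu(O')-\mu(O)\ge ck|w-w'|$. Since $q\ge\mu(O'\setminus O)/4$, there is a constant $b>0$, depending only on $\delta$, with
$$q\ge b\big(\sqrt k\,|u-u'|+k|w-w'|\big).$$

In either case, the probability that $x$ and $x'$ have the same codeword is
$$(1-q)^n\le2^{-(1-2\delta)n}+e^{-bn(\sqrt k|u-u'|+k|w-w'|)}.$$
The integral of the last term over $(u',w')\in\mathbb R^k\times\mathbb R$ is
$$\frac{k!\,\omega_k}{(bn\sqrt k)^k}\cdot\frac2{bnk}.$$
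Dividing by $\operatorname{vol}\Omega=2\beta\omega_kR^{d+1}/(d+1)$ gives at most $3k^{k/2}(bn)^{-d}/(\beta R^{d+1})$. So the bound (6) holds on average over the $U_i$, and therefore for some choice of them. ∎

*Proof of Theorem 1.3(ii).* Take $\delta=1/8$ and
$$R=\max\{1,\ C_2\sqrt d\,(m/n^d)^{1/k}\}.$$
By (5), $\beta\ge1/(32R^2)$. The second term of (6) is then at most $32C^d\sqrt d/(C_2^km)$. This is at most $1/(10m)$ if $C_2$ is a sufficiently large absolute constant.

By the Cauchy–Schwarz inequality, any $m\le2^{n/2}$ regions cover a fraction of $\Omega$ that is at most
$$\big(m2^{-3n/4}+0.1\big)^{1/2}\le\big(2^{-1/2}+0.1\big)^{1/2}<0.9 .$$
Thus $T(m)\ge\beta/10\ge1/(320R^2)$, as required. ∎

*Proof of the lower bound in Theorem 1.6.* Given $\delta$, use (5) to choose $R$, depending only on $\delta$, so that $\beta\ge1-\delta$. The entropy of a distribution is at least $-\log_2$ of its collision probability. Conditioning on whether the stimulus lies in $\Omega$, we obtain from Lemma 4.1
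$$H(n,d)\ge(1-\delta)\Big(\min\big\{(1-2\delta)n,\ d\log_2(n/\sqrt d)-C_\delta d\big\}-1\Big).$$
Let $n\to\infty$, using $n/\sqrt d\ge\sqrt n$, and then let $\delta\to0$. ∎

## 5 The full code

Corollary 1.4 places $v_2(2^{[n]})$ between $c\,8^{-n}$ and $Cn^48^{-n}$. To find the correct power of $n$, we use the fact that most words have weight $n/2+O(\sqrt n)$. In this section, all constants may depend on $d$.

### 5.1 Codewords of a single weight

When the receptive fields contain a common ball, the words of any one weight obey a stronger bound. The convex function in the proof is a nonlinear analogue of the support function of a $k$-set polytope [7].

**Lemma 5.1.** Suppose the convex open sets $U_1,\dots,U_n$ satisfy $\mathbb B(0,r)\subseteq U_i\subseteq\mathbb B(0,2)$. For $0<j<n$ and $\varepsilon>0$, at most $C_r(n/\varepsilon)^\alpha$ words of weight $j$ have $\operatorname{vol}A_\sigma\ge\varepsilon$.

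*Proof.* Constants in this proof may also depend on $r$. Call $\sigma$ *small* if $|\sigma|=j$ and $\operatorname{vol}A_\sigma\le\varepsilon$. By Lemma 1.2, it suffices to show that the regions of small words have total volume at most $Cn^\alpha\varepsilon^{1-\alpha}$.

The cones over the $2d$ facets of $[-1,1]^d$ cover $\mathbb R^d$. By symmetry, we need only bound the volume inside the cone over $I\times\{1\}$, where $I=[-1,1]^k$.

Let $f_i(u)$ be the Minkowski functional of $U_i$ evaluated at $(u,1)$. It is convex, $(1/r)$-Lipschitz and at least $1/2$. On $I$ it is at most $h_0=\sqrt d/r$. For $\tau>0$, the point $(u,1)/\tau$ lies in $A_\sigma$ exactly when
$$\max_{i\in\sigma}f_i(u)<\tau\le\min_{i\notin\sigma}f_i(u).$$
Let $\gamma_\sigma(u)\ge0$ be the length of this interval. For each $u$, it is positive for at most one word of weight $j$.

The map $(u,\tau)\mapsto(u,1)/\tau$ has Jacobian $\tau^{-d-1}$ in absolute value. So, over any set of points $u$ within distance $h_0$ of $I$, the volume of the corresponding part of $A_\sigma$ is comparable to $\int\gamma_\sigma$.

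For $h>0$, let $E_h$ be the set of $u\in I$ with $2h\le\gamma_\sigma(u)<4h$ for some small $\sigma$. This set is empty unless $h\le h_0$. Consider the convex, $Cn$-Lipschitz function
$$F(y)=\operatorname{dist}(y,I)+\max_{|J|=n-j}\ \sum_{i\in J}f_i(y).$$
Let $u\in E_h$ be an interior point of $I$ at which all the $f_i$ are differentiable, with tangent affine functions $L_i\le f_i$. Let $\sigma$ be its small word. Near $u$ we have $F=\sum_{i\notin\sigma}f_i$, so
$$D(u,y)=F(y)-\sum_{i\notin\sigma}L_i(y).$$
Taking $J=[n]\setminus\sigma$ shows that $D(u,y)\ge\operatorname{dist}(y,I)$. Replacing one element $b$ of this set by an element $a\in\sigma$ shows that $D(u,y)\ge f_a(y)-L_b(y)$.

Now let $y\in S(u,h)$ and $z=(u+y)/2$. Then $z$ is within distance $h_0$ of $I$, and for all $a\in\sigma$ and $b\notin\sigma$,
$$f_a(z)-f_b(z)\le f_a(z)-L_b(z)\le\tfrac12(-2h+h).$$
Thus $\gamma_\sigma(z)\ge h/2$. Integrating over these points $z$ gives $\varepsilon\ge\operatorname{vol}A_\sigma\ge ch\operatorname{vol}S(u,h)$.

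Lemma 3.1, applied in $\mathbb R^k$, now yields $\operatorname{vol}E_h\le C(\varepsilon/h)^2(n/h)^k$. The volume we wish to bound is therefore at most
$$C\sum_{h\in2^{\mathbb Z}}h\min\{1,\ \varepsilon^2n^kh^{-k-2}\}\le C(\varepsilon^2n^k)^{1/(k+2)}=Cn^\alpha\varepsilon^{1-\alpha}.\qquad∎$$

### 5.2 Proof of the upper bound in Theorem 1.5

A realization of the full code need not have a large common ball. We will produce one by shrinking the stimulus space and deleting some neurons.

Suppose $\operatorname{vol}X=1$ and $p_\sigma\ge\varepsilon>0$ for every $\sigma\subseteq[n]$. Let $\nu$ spread mass $2^{-n}$ uniformly over each region. Its density is at most $2^{-n}/\varepsilon$. Under $\nu$, the events $U_1,\dots,U_n$ are independent and have probability $1/2$.

**Shrinking the space.** Put $q=3d+9$. The supremum of $\nu(K)^q/\operatorname{vol}K$ over nonempty convex open sets $K\subseteq X$ is finite and at least $1$. Choose $K$ attaining at least half of it. Put $\kappa=\nu(K)$, and let $\nu'$ be $\nu$ conditioned on $K$. Then $\operatorname{vol}K\le2\kappa^q$, and every convex open $K'\subseteq K$ satisfies
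$$\nu'(K')^q\le2\operatorname{vol}K'/\operatorname{vol}K.$$

By John's theorem [15], we may change affine coordinates so that $\mathbb B(0,1/d)\subseteq K\subseteq\mathbb B(0,1)$. In the new coordinates, every measurable $A\subseteq K$ satisfies
$$\nu'(A)\le C\,2^{-n}\kappa^{q-1}\varepsilon^{-1}\operatorname{vol}A.\tag{7}$$
Moreover, there is $\eta>0$, depending only on $d$, such that every slab of width $\eta$ has $\nu'$-measure at most $1/2$.

**Finding a common ball.** Suppose $d+1$ points of $\mathbb B(0,1)$ are listed so that each is at distance at least $\eta/4$ from the affine hull of its predecessors. Their simplex has volume at least $(\eta/4)^d/d!$ and bounded surface area. It therefore contains a ball of radius $2r$, where $r\le\eta/4$ depends only on $d$.

Partition $K$ into at most $N=N(d)$ cells of diameter at most $r$. Call a cell *heavy* if its $\nu'$-measure is at least $1/(4N)$, and mark one point in each heavy cell. The heavy cells carry mass at least $3/4$, so the marked points cannot all lie within $\eta/4$ of a hyperplane. We can thus choose, one at a time, $d+1$ marked points whose simplex contains a ball $\mathbb B(o,2r)$. Comparing support functions shows that any convex open set meeting all $d+1$ of their cells contains $\mathbb B(o,r)$.

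If $j$ receptive fields miss a given heavy cell, independence gives $2^{-j}\ge\kappa/(4N)$. Delete every neuron whose field misses one of the $d+1$ chosen cells. The number $n'$ of remaining neurons satisfies
$$2^{n'}\ge c\,\kappa^{d+1}2^n,$$
and each remaining field satisfies $\mathbb B(o,r)\subseteq U_i\cap K\subseteq\mathbb B(o,2)$.

**Choosing a weight.** Consider the regions that the remaining neurons form in $K$. Each has $\nu'$-measure at most $2^{-n'}/\kappa$. By Chebyshev's inequality for $\nu$, those whose weight differs from $n'/2$ by more than $\sqrt{n/\kappa}$ have total $\nu'$-measure at most $1/4$. Those of $\nu'$-measure less than $2^{-n'}/4$ also total at most $1/4$.

At least $\kappa2^{n'}/2$ regions are left, and they have at most $3\sqrt{n/\kappa}$ different weights. Some weight therefore occurs for
$$m\ge c\,\kappa^{d+5/2}\,2^n/\sqrt n$$
of them. By (7), each has volume at least $\varepsilon'=c\,\varepsilon\kappa^{1-q}$.

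Lemma 5.1 gives $m\le C(n/\varepsilon')^\alpha$. This also holds if the weight is $0$ or $n'$, since then $m=1$ and $\varepsilon'\le\operatorname{vol}K\le C$. Hence
$$\frac{2^n}{\sqrt n}\le C\left(\frac n\varepsilon\right)^\alpha\kappa^{\alpha(q-1)-d-5/2}\le C\left(\frac n\varepsilon\right)^\alpha,$$
because $\alpha(q-1)\ge d+8/3$. Solving for $\varepsilon$ gives the upper bound. ∎

### 5.3 Proof of the lower bound in Theorem 1.5

We improve Example 2.1 by placing a grid of regions inside each cap. That example handles bounded $n$, so assume $n$ is large in terms of $d$.

**A grid in one cap.** Put $\theta=1/(20\sqrt k)$, and define
$$\varphi_j=z-\tfrac12+\tfrac1{10}u_j\quad(1\le j\le k),\qquad\varphi_d=z-\tfrac12 .$$
If $z>|u|^2$ and some $\varphi_j\le\theta$, then $z-\sqrt z/10\le0.55$. This forces $z<1$, so the point lies in $P_0$. The parallelepiped $\{0<\varphi_j<\theta\text{ for all }j\}$ also lies in $P_0$, since on it $|u|^2<1/4$ and $1/2<z<1$.

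Write $n=n_1+\dots+n_d$ with the parts as equal as possible, and consider the $n$ half-spaces
$$\{\varphi_j>\theta l/(n_j+1)\},\qquad1\le j\le d,\quad1\le l\le n_j .$$
Each contains all of $\{w>0\}\setminus P_0$. Together they divide the parallelepiped into cells of volume at least $cn^{-d}$, indexed by $(l_1,\dots,l_d)$ with $0\le l_j\le n_j$. A cell lies in exactly $\sum_jl_j$ of the half-spaces, and distinct cells lie in distinct sets of them.

For each integer $s\in[n/4,3n/4]$, at least $cn^{d-1}$ cells have $\sum_jl_j=s$. Indeed, $l_1,\dots,l_{d-1}$ may be chosen freely within $n/(10d^2)$ of $s/d$.

**Assigning the neurons.** Let $G=\lceil A\,2^nn^{1/2-d}\ln n\rceil$, where $A$ is a large constant, and take $2G$ caps as in (3). Copy the grid into the first $G$ caps by the affine maps of Section 2. In each of these caps, independently, assign the $n$ half-spaces to the $n$ neurons by a uniformly random bijection.

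A word of weight $s\in[n/4,3n/4]$ labels a cell of a given cap with probability at least
$$cn^{d-1}\Big/\binom ns\ge c\,n^{d-1/2}2^{-n}.$$
If $A$ is large enough, the expected number of caps in which it does so is at least $8d\ln n$. By the Chernoff bound, it labels fewer than $4d\ln n$ cells with probability at most $n^{-d}$.

At most $2^{n+1}e^{-n/8}$ words have weight outside $[n/4,3n/4]$. So for some assignment, the number of words labelling fewer than $4d\ln n$ cells is at most
$$2^nn^{-d}+2^{n+1}e^{-n/8}\le G.$$
Give each such word $\sigma$ an unused cap $P_a$, and assign the half-space $\{\ell_a>1\}$ to every neuron outside $\sigma$.

Finally, let $U_i$ be the intersection of $X_R$ with all the half-spaces assigned to neuron $i$. Each half-space removes points only from its own cap. Every region therefore contains either a whole cap or at least $4d\ln n$ grid cells. By (3), for every $\sigma\subseteq[n]$,
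$$p_\sigma\ge c\,G^{-1/\alpha}n^{-d}\ln n\ge\frac{c\,n}{(\ln n)^{2/(d-1)}}\left(\frac{\sqrt n}{2^n}\right)^{1/\alpha}.\qquad∎$$

The logarithmic loss comes from covering the words by random grids, and we do not know whether it can be removed. For other codes with a unique maximal codeword, Corollary 1.4 determines $v_d(\mathcal C)$ in fixed dimension up to a power of $n$. Example 2.2 and Theorem 1.5 show that this power depends on the code. Finding it from the combinatorics of $\mathcal C$ is an open problem.
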